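# A Short Proof of the Approximation Guarantee of MapReduce k-means++

Claude

*Autonomous unpublished manuscript*

**Abstract**—MapReduce k-means++, due to Xu et al., runs k-means++ seeding on each split of a Euclidean data set and then runs weighted k-means++ seeding on the resulting centers. Its stated approximation factor is $\alpha^2+2\alpha$, where $\alpha$ is the guarantee of Arthur and Vassilvitskii, namely $8(\ln k+2)$. We give a short, self-contained proof of this bound for every $k$ and every partition into splits. The bound is in expectation, and every draw of the Reducer, including the first, is weighted. Both conditions are necessary. The new step is a one-line inequality showing that a center sampled within a cluster leaves at most five times the optimal cost of that cluster in expectation. It replaces the symmetrization, case analysis and polytope argument of Makarychev, Reddy and Shan. Dasgupta's potential and Minkowski's inequality complete the proof.

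**Index Terms**—k-means; k-means++; MapReduce; Approximation

## 1 Introduction

The quality of a k-means clustering depends heavily on its initial centers. The k-means++ rule [2] draws them one at a time, favoring points far from the earlier draws. Its expected cost is at most $\alpha=8(\ln k+2)$ times the optimum.

Each draw depends on all the earlier ones, which is inconvenient for distributed data. Xu et al. [1] therefore apply the rule at two levels within one MapReduce job. Their main result, Theorem 1 of [1], gives the factor $\alpha^2+2\alpha$ for this procedure.

Their argument takes the analysis of k-means++ from [2]. It also applies the triangle inequality to squared distances, for which it is false. With the correct inequality, two levels of factor $\beta$ give the factor $(\beta+2\sqrt\beta)^2$. To reach $\alpha^2+2\alpha$ in this way, one needs a better analysis of k-means++ than that of [2]. The known improvements [3], [6], [7] all add substantial work to the original analysis. We show that one subtraction is enough.

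This paper makes two contributions:

- We derive the sharp factor 5 for a single cluster, first proved in [3], from the identity $\max(a,b)\min(a,b)=ab$. The same lemma covers the uniform first draw.
- We use it to prove the theorem of [1], in expectation and with all Reducer draws weighted, without assuming any approximation result. The factor obtained is at most $\alpha^2$.

Section 2 places the proof among earlier ones, and Section 3 fixes notation. Section 4 states the algorithm and proves the theorem. Section 5 explains the conditions in the statement, and Section 6 concludes.

## 2 Related Work

Arthur and Vassilvitskii [2] analyzed k-means++ with three lemmas: a factor 2 for the cluster that receives the first center, a factor 8 for a cluster that receives a later one, and a two-parameter induction. Dasgupta [4] replaced the induction by a potential, which charges each wasted draw the average cost of an uncovered cluster. An account of this argument appears in [5]. Our Lemma 2 is his argument, written out in full.

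Makarychev, Reddy and Shan [3] lowered the factor 8 to 5 and showed that 5 is sharp. They symmetrize the expected cost over pairs of points and bound each pair in three cases. They then maximize the resulting function by describing the extreme points of a family of polytopes. Our Lemma 1 is their bound with a different proof. It starts from the averaged triangle inequality of [2] and uses none of these three steps. To our knowledge this derivation is new.

Two recent papers obtain smaller constants by finer arguments. Let $H_j$ denote the $j$th harmonic number. Kaplan and Naori [6] split the sampling mass into balanced and imbalanced parts and obtain the factor $\frac{3+\sqrt5}{2}(1+H_{k-1})$. Reddy [7] builds on the factor 5 and Dasgupta's potential, tracks repeated draws from a cluster, and finds the exact ratio, which is $2H_{k-1}+2$ for $k\ge19$. We need neither refinement.

Clustering the weighted centers of separate parts goes back to Guha et al. [8]. It was combined with k-means++ by Ailon et al. [9], and a similar reclustering step appears in [10]. Reddy et al. [11] analyze a federated variant by citing [3] and joining the two levels with Minkowski's inequality. We join them in the same way and claim no novelty for that step.

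The simplest earlier route to the stated bound that we know thus consists of the lemma of [3], the potential of [4] and this composition. Our simplification is in the first part, which is the longest.

## 3 Preliminaries

### 3.1 Problem and Notation

Data sets are finite multisets in $\mathbb R^d$, and sums count multiplicity. For a finite nonempty set $S$ of centers, let

$$d(x,S)=\min_{c\in S}\|x-c\|,\qquad SSE(Z,S)=\sum_{x\in Z}d(x,S)^2 .$$

For the input $X$, let $\hat C$ be an optimal set of $k$ centers, and put $SSE_{OPT}=SSE(X,\hat C)$.

If $P$ has centroid $\mu$, let $\sigma(P)=\sum_{x\in P}\|x-\mu\|^2$, with $\sigma(\emptyset)=0$. Expanding the square shows that, for every point $c$,

$$\sum_{x\in P}\|x-c\|^2=\sigma(P)+|P|\,\|c-\mu\|^2. \tag{1}$$

With $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$, we fix

$$\alpha=8(\ln k+2),\qquad \beta=5(1+H_{k-1}).$$

### 3.2 k-means++

We write the seeding rule so that all draws have the same form.

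**Algorithm 1: k-means++ initialization on a nonempty multiset $Z$**

1. Set $D(x)=\Delta$ for all $x\in Z$, where $\Delta$ is any constant larger than the diameter of $Z$.
2. Repeat $k$ times: draw $c\in Z$ with probability proportional to $D(c)^2$, and replace each $D(x)$ by $\min(D(x),\|x-c\|)$.
3. Return the set $S$ of drawn points.

If $D$ becomes identically zero, the remaining draws repeat an earlier draw.

This is the usual rule: the first draw is uniform, and afterwards $D(x)$ is the distance from $x$ to the nearest center. At all times, including the start,

$$D(c)\le D(x)+\|x-c\|\qquad\text{for all }x,c\in Z. \tag{2}$$

### 3.3 The MapReduce Model

The input $X$ is partitioned arbitrarily into nonempty splits $X_1,\dots,X_m$. Map task $i$ sees only $X_i$. A single reduce task receives all the map outputs and uses fresh randomness.

## 4 MapReduce k-means++ and Theoretical Analysis

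### 4.1 MapReduce k-means++

The procedure of [1] has two phases.

**Algorithm 2: Mapper phase on $X_i$**

1. Run Algorithm 1 on $X_i$ to obtain $Y_i$.
2. Assign each point of $X_i$ to a nearest center in $Y_i$.
3. Emit each $y\in Y_i$ with the number $num(y)$ of points assigned to it.

**Algorithm 3: Reducer phase**

1. Draw one emitted center with probability proportional to $num(y)$.
2. Draw $k-1$ more in turn, with probability proportional to $num(y)D(y)^2$, where $D(y)$ is the distance to the nearest center drawn so far.
3. Return the set $C$ of drawn centers.

### 4.2 Theoretical Analysis

We analyze one cluster, then one run of Algorithm 1, and finally the two phases together. Table 1 collects the symbols.

**TABLE 1: Symbols and Definitions**

| Symbol | Definition |
|---|---|
| $X_i$, $Y_i$ | input and centers of map task $i$ |
| $\varphi(x)$ | representative of $x$ |
| $Y'$ | multiset of representatives |
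| $C$ | output of the Reducer |
| $\hat C$ | optimal centers for $X$ |

**Definition 1:** For $x\in X_i$, let $\varphi(x)\in Y_i$ be the center to which Algorithm 2 assigns $x$. Let $Y'$ be the multiset $\{\varphi(x):x\in X\}$.

With this definition, Algorithm 3 is Algorithm 1 run on $Y'$.

**Lemma 1:** Let $D\ge0$ satisfy (2) on a multiset $P$, and suppose that $a=\sum_{x\in P}D(x)^2>0$. If $c\in P$ is drawn with probability $D(c)^2/a$, then

$$\mathbb E\sum_{x\in P}\min\big(D(x),\|x-c\|\big)^2\le5\,\sigma(P).$$

*Proof:* Let $n=|P|$ and $\sigma=\sigma(P)$, and let $\mu$ be the centroid of $P$. Put $b_c=\sum_{x\in P}\|x-c\|^2$. The sum in the statement is at most $\min(a,b_c)$, so we may assume $a\ge\sigma$. By (1), we then have $\min(a,b_c)-\sigma\ge0$.

By (2), $D(c)^2\le2D(x)^2+2\|x-c\|^2$. Summing over $x$ gives $nD(c)^2\le2a+2b_c\le4\max(a,b_c)$. Therefore

$$\frac{D(c)^2}{a}\big(\min(a,b_c)-\sigma\big)\le\frac{4\big(ab_c-\sigma\max(a,b_c)\big)}{na}\le\frac{4(b_c-\sigma)}{n}=4\|c-\mu\|^2, \tag{3}$$

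where the last step is (1). Summing (3) over $c\in P$ gives $\mathbb E\min(a,b_c)-\sigma\le4\sigma$. □

Without the subtraction of $\sigma$, this computation gives the factor 8 of [2]. Every single center costs at least $\sigma$, so that part of the cost need not pay for the bias of the draw.

**Lemma 2:** Let $S$ be the output of Algorithm 1 on $Z$. For every fixed set $T$ of $k$ points,

$$\mathbb E\,SSE(Z,S)\le\beta\,SSE(Z,T).$$

*Proof:* Put $R=SSE(Z,T)$. Partition $Z$ into $k$ clusters, possibly empty, by assigning each point to a nearest point of $T$. By (1), the values $\sigma(P)$ of these clusters sum to at most $R$.

The *cost* of a cluster is the current sum of $D(x)^2$ over it, and it never increases. A cluster is *covered* once one of its points has been drawn. A draw from an already covered cluster is *wasted*. After $t$ draws, let $V_t$ and $U_t$ be the total costs of the covered and the uncovered clusters.

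*Covered clusters.* Condition on the history before a draw, and on that draw being the first in the cluster $P$. The draw then has the distribution in Lemma 1, so it leaves $P$ with expected cost at most $5\sigma(P)$. Each cluster has at most one first draw. Hence

$$\mathbb E\,V_t\le5R\qquad\text{for all }t. \tag{4}$$

*Uncovered clusters.* If $w_t$ of the first $t$ draws are wasted, then $u_t=k-t+w_t$ clusters are uncovered. Let $A_t=U_t/u_t$ be their average cost, with $A_t=0$ if $u_t=0$. The potential $w_tA_t$ starts at $0$. It ends at $U_k$, because $w_k=u_k$.

Condition on the first $t<k$ draws, drop the index $t$, and suppose $U+V>0$. With probability $V/(U+V)$ the next draw is wasted. Then $w$ grows by one and $A$ does not grow.

Otherwise $w$ is unchanged, and the draw covers a new cluster, chosen in proportion to its cost $a_j$. By the Cauchy–Schwarz inequality, the expected cost of the chosen cluster is $\sum_j a_j^2/U\ge A$, where $j$ runs over the uncovered clusters. So the new average has expectation at most $(U-A)/(u-1)=A$ if $u>1$, and it is zero if $u=1$. Thus

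$$\mathbb E[w_{t+1}A_{t+1}\mid\text{first }t\text{ draws}]\le wA+\frac{V}{U+V}\cdot\frac Uu\le wA+\frac V{k-t}. \tag{5}$$

If $U+V=0$, the two ends of (5) are both zero.

Take expectations in (5) and sum over $t=0,\dots,k-1$. Since $V_0=0$, (4) gives $\mathbb E\,U_k\le5RH_{k-1}$. Adding $\mathbb E\,V_k\le5R$ proves the lemma. □

**Theorem 1:** For every $k\ge1$, every finite nonempty multiset $X$ in $\mathbb R^d$ and every partition of $X$ into splits, the output $C$ of Algorithms 2 and 3 satisfies

$$\mathbb E\,SSE(X,C)\le(\beta+2\sqrt\beta)^2\,SSE_{OPT}\le(\alpha^2+2\alpha)\,SSE_{OPT},$$

where $\beta=5(1+H_{k-1})$ and $\alpha=8(\ln k+2)$.

*Proof:* For a random real function $f$ on $X$, let $N(f)=\big(\mathbb E\sum_{x\in X}f(x)^2\big)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. Put $r=\sqrt{SSE_{OPT}}$.

Apply Lemma 2 to each split with $T=\hat C$, and add the results. This gives

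$$N\big(\|x-\varphi(x)\|\big)\le\sqrt\beta\,r. \tag{6}$$

Next condition on the map outputs, apply Lemma 2 to $Y'$ with $T=\hat C$, and take expectations. Using $d(\varphi(x),\hat C)\le\|x-\varphi(x)\|+d(x,\hat C)$ and (6), we get

$$N\big(d(\varphi(x),C)\big)\le\sqrt\beta\,N\big(d(\varphi(x),\hat C)\big)\le\sqrt\beta\,(\sqrt\beta+1)\,r. \tag{7}$$

Since $d(x,C)\le\|x-\varphi(x)\|+d(\varphi(x),C)$, adding (6) and (7) gives $N(d(x,C))\le(\beta+2\sqrt\beta)\,r$. Squaring proves the first inequality.

For the second, we check that $\beta+2\sqrt\beta\le\alpha$. If $k=1$, this reads $5+2\sqrt5\le16$. If $k\ge2$, put $L=\ln k+2>20/9$. Then $\beta\le5L$ and $2\sqrt\beta\le\sqrt{20L}\le3L$. □

Lloyd's iterations never increase the cost, so the bound also holds for the final clustering.

## 5 Scope of the Guarantee

**The sampling rule.** The pseudocode of the two phases in [1] has $D(x)$ in its numerators and $\sum D(x)^2$ in its denominators, so the printed probabilities need not sum to one. We use the rule that the text of [1] describes and analyzes: standard k-means++ on each split, and then on $Y'$. In particular, the Reducer's first draw is uniform on $Y'$, counted with multiplicity.

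**The expectation and the first weight.** Neither can be dropped. Take $k=2$ on the line. Let $X_1$ consist of $n$ copies of $0$ and one copy of $1$. Let $X_2$ consist of $n$ copies of $3$ and one copy of $4$. Then $SSE_{OPT}\le2$, and the map tasks emit all four locations.

If the Reducer first draws $1$ or $4$, at least one of $0$ and $3$ is not a center, and $SSE(X,C)\ge n$. Under Algorithm 3 this event has positive probability, so no factor depending only on $k$ holds for every run. With an unweighted first draw it has probability $1/2$, and even the expected ratio is at least $n/4$.

**The value of $\alpha$.** In [1], $\alpha$ is specified as $O(\ln k)$ by reference to [2], and we have used the value proved there. Steps (6) and (7) apply to any factor $\gamma\ge1$ for which Lemma 2 holds, and they give $(\gamma+2\sqrt\gamma)^2\le9\gamma^2$. So the $O(\alpha^2)$ form of the theorem holds whichever guarantee of k-means++ is called $\alpha$. We do not claim the exact expression $\alpha^2+2\alpha$ when $\alpha$ is replaced by one of the smaller factors found later in [3], [6], [7].

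## 6 Conclusions

We have proved the expected-cost guarantee of MapReduce k-means++, with all Reducer draws weighted and $\alpha=8(\ln k+2)$, from two elementary lemmas. The simplification is inequality (3). It reaches the sharp factor 5 for one cluster with no more work than the original factor 8. That gain absorbs the cross terms that arise when the two phases are combined correctly.
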